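\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\title[Fixed weights and the narrowest first layer]{Two hidden layer feedforward neural networks with fixed weights and the narrowest first layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a computable, real analytic, strictly increasing sigmoidal function for which a network with $2d-1$ neurons in the first hidden layer and $3^{d-1}+1$ neurons in the second approximates every continuous function of $d\ge2$ variables, uniformly and with any accuracy. The weights of both hidden layers are fixed: they are coordinate vectors in the first layer, and zeros and ones in the second. The fixed-weight network of Guliyev and Ismailov has $d(2d+1)$ first-layer neurons. We prove that $2d-1$ is the exact minimum for coordinate weights, whatever the continuous activation function and however large the fixed size of the second layer. We also prove that, with such a first layer and second-layer weights $0$ and $1$, the second layer must be exponentially large in $d$.
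\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

A basic question in the theory of neural networks is how small a network can be if it is to approximate every continuous function. We study this question for the two hidden layer feedforward neural network (TLFN) model. A TLFN with $k$ neurons in the first hidden layer and $m$ neurons in the second computes the function
\begin{equation} \label{eq:tlfn}
  \sum_{p=1}^{m} e_p\, \sigma \left( \sum_{j=1}^{k} c_{pj}\, \sigma(\mathbf{w}^{j} \cdot \mathbf{x} - \theta_{j}) - \zeta_p \right)
\end{equation}
of $\mathbf{x} = (x_1, \ldots, x_d)$. Here $\mathbf{w}^j \in \mathbb{R}^d$ and $c_{pj} \in \mathbb{R}$ are the weights of the two layers, $\theta_j$ and $\zeta_p$ are the thresholds, and $e_p$ are the output coefficients. The activation function $\sigma$ is called \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Throughout the paper $d \ge 2$, the unit coordinate vectors are denoted by $\mathbf{e}^1, \ldots, \mathbf{e}^d$, and approximation is uniform.

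If the number of neurons may grow with the accuracy, then one hidden layer is enough. This was shown for sigmoidal functions by Cybenko~\cite{C89}, among others, and for all continuous nonpolynomial functions by Leshno, Lin, Pinkus and Schocken~\cite{LLPS93}. If the number of neurons is prescribed, then one hidden layer suffices only for univariate functions (see \cite{GI18a, LP93}). Maiorov and Pinkus~\cite{MP99} discovered that two hidden layers of prescribed size suffice in every dimension, for a specially designed analytic, strictly increasing sigmoidal function. Ismailov~\cite{I14} reduced the size of their network at the price of weakening monotonicity; see also \cite{KAS} for variants. Guliyev and Ismailov~\cite{GI18} then made the activation function computable and fixed the first-layer weights. For each interval $[a,b]$ they constructed an infinitely differentiable, almost monotone sigmoidal function $\sigma$ such that the sums
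\begin{equation} \label{eq:GI}
  \sum_{p=1}^{2d+2} e_p\, \sigma \left( \sum_{q=1}^{d} c_{pq}\, \sigma(x_q - \theta_{pq}) - \zeta_p \right)
\end{equation}
are dense in $C([a,b]^d)$.

The network \eqref{eq:GI} is often described as having $d$ neurons in the first layer. However, the thresholds $\theta_{pq}$ depend on $p$, so each second-layer neuron has its own $d$ inputs. This was pointed out by Cheng, Wang and Wang~\cite{CWW26}. One of the terms used in \cite{GI18} is constant, and in the form \eqref{eq:tlfn} that network has $k = d(2d+1)$. The quadratic size comes from Kolmogorov's superposition theorem~\cite{K57}, on which \cite{GI18, I14, MP99} all rest. The refinements of Lorentz~\cite{L62} and Sprecher~\cite{S65} reduce the number of different inner functions in that theorem, but not the number of times they are evaluated.

Later work has gone in two directions. Yarotsky~\cite{Y21} and Zhang, Shen and Yang~\cite{ZSY22} found elementary continuous activation functions for which networks of fixed size are universal. These networks are deeper and have on the order of $d^2$ neurons. Maiti, Michelle and Yang~\cite{MMY24} lowered the number of parameters to $O(d)$ by evaluating the same subnetworks repeatedly. In the other direction, discontinuous activation functions allow much smaller networks \cite{B21, Y21}. The sharpest result of this kind is in \cite{CWW26}: there is a piecewise constant $\sigma$ for which $k = d$ and $m = 1$ suffice, with variable weights and an output bias. It is also shown there that for $d = 2$ no continuous $\sigma$ can do this.

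To our knowledge, no universal TLFN in the literature has even the first three of the following properties.
\begin{enumerate}
  \item the sizes of both hidden layers depend only on $d$;
  \item the first hidden layer has $O(d)$ neurons;
  \item the activation function is continuous;
  \item the activation function is computable, analytic and strictly increasing;
  \item the weights of both hidden layers are fixed.
\end{enumerate}
We construct a TLFN with all five properties, in which $k = 2d-1$ and $m = 3^{d-1}+1$ (Theorem~\ref{thm:main}). The proof does not use Kolmogorov's theorem. We then show that for coordinate weights $k = 2d-2$ is impossible, for every continuous $\sigma$ and every $m$ (Theorem~\ref{thm:first}). The narrow first layer is paid for by a wide second layer, and this cost is unavoidable when the weights $c_{pj}$ take boundedly many values (Theorem~\ref{thm:second}). Finally, the same activation function gives properties (4) and (5) to the network \eqref{eq:GI} itself (Theorem~\ref{thm:GI}).

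\section{The main results} \label{sec:results}

Along with networks, we consider the more general superpositions
\begin{equation} \label{eq:super}
  F(\mathbf{x}) = \sum_{p=1}^{m} g_p(A_p(\mathbf{x})), \qquad A_p(\mathbf{x}) = \sum_{j=1}^{k} c_{pj}\, \phi_j(\mathbf{w}^j \cdot \mathbf{x}),
\end{equation}
where $g_p$ and $\phi_j$ are arbitrary continuous univariate functions. Every network \eqref{eq:tlfn} with a continuous $\sigma$ has this form. This remains true if an output bias is added or the vectors $\mathbf{w}^j$ are multiplied by arbitrary scalars.

We begin with the positive result.

\begin{theorem} \label{thm:main}
There is a computable, real analytic, strictly increasing sigmoidal function $\sigma$ with the following property. For each $d \ge 2$ there are numbers $c_{pj} \in \{0,1\}$ and $s_p \in \{-1,1\}$, depending only on $d$, such that for every box $[a,b]^d$, every $f \in C([a,b]^d)$ and every $\varepsilon > 0$ one can find integers $\theta_j$, $\zeta_p$ and $\nu$ with
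\begin{equation*}
  \left| f(\mathbf{x}) - 2^{\nu} \sum_{p=1}^{3^{d-1}+1} s_p\, \sigma \left( \sum_{j=1}^{2d-1} c_{pj}\, \sigma(\mathbf{w}^{j} \cdot \mathbf{x} - \theta_{j}) - \zeta_p \right) \right| < \varepsilon
\end{equation*}
for all $\mathbf{x} \in [a,b]^d$. The first-layer weights are
\begin{equation*}
  \mathbf{w}^1 = \mathbf{e}^1, \qquad \mathbf{w}^{2q-2} = \mathbf{w}^{2q-1} = \mathbf{e}^q, \quad q = 2, \ldots, d.
\end{equation*}
\end{theorem}

\begin{proof}
In Steps 1--3 we construct $\sigma$ and show how to turn superpositions into networks. Two ideas in these steps come from \cite{MP99}: storing a dense family of functions along the graph of $\sigma$, as is also done in \cite{GI18}, and adding a linear term to obtain monotonicity. Steps 4 and 5 provide the superposition that replaces Kolmogorov's.

1. Fix a computable list $\mathbf{r}_1, \mathbf{r}_2, \ldots$ of the nonempty finite sequences of rational numbers, in which every such sequence occurs infinitely often and all entries of $\mathbf{r}_n$ lie in $[-n,n]$. (Take any computable list with infinite repetition, and replace the terms that violate the last condition by the sequence $(0)$.) Let $\Lambda(t) := 1/(1+e^{-t})$ be the logistic function. For $\mathbf{r}_n = (r_1, \ldots, r_l)$ put
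\begin{equation*}
  \Lambda_n(t) := \frac1l \sum_{i=1}^{l} \Lambda\bigl(n(t - r_i)\bigr),
\end{equation*}
and define
\begin{equation} \label{eq:sigma}
  \sigma(t) := \sum_{n=1}^{\infty} 2^{-n} \Lambda_n(t - 4n^2).
\end{equation}
Each $\Lambda_n$ is strictly increasing and sigmoidal, and the sum of the first $n$ terms differs from $\sigma$ by at most $2^{-n}$. Hence $\sigma$ is strictly increasing, sigmoidal and computable.

If $z \in \mathbb{C}$ and $|z| \le \rho \le n$, then the real part of $n(z - 4n^2 - r_i)$ is at most $-2$. In this half-plane $\Lambda$ is holomorphic and $|\Lambda| < 1$. So the terms of \eqref{eq:sigma} with $n \ge \rho$ sum to a holomorphic function in the disc $|z| < \rho$. The finitely many other terms are real analytic. Since $\rho$ is arbitrary, $\sigma$ is real analytic.

Let $|t| \le n$, let $j \ne n$, and let $r$ be an entry of $\mathbf{r}_j$. Since $|4n^2 - 4j^2| \ge 4(n+j)$, the number $t + 4n^2 - 4j^2 - r$ has the sign of $n-j$ and absolute value at least $3n$. Thus $\Lambda_j(t + 4n^2 - 4j^2)$ is within $e^{-3n}$ of $1$ if $j < n$, and within $e^{-3n}$ of $0$ if $j > n$. Therefore
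\begin{equation} \label{eq:window}
  \bigl| 2^n \sigma(t + 4n^2) - (2^n - 2) - \Lambda_n(t) \bigr| \le 2^n e^{-3n}, \qquad |t| \le n.
\end{equation}

2. \emph{Let $u_1, \ldots, u_k$ be continuous nondecreasing functions on a compact interval $I$, with pairwise disjoint ranges. Then for every $\eta > 0$ there are integers $\nu, \theta_1, \ldots, \theta_k$ and a real number $\gamma$ such that}
\begin{equation} \label{eq:univ}
  \bigl| u_j(t) - \bigl( 2^{\nu} \sigma(t - \theta_j) - \gamma \bigr) \bigr| < \eta, \qquad t \in I, \quad j = 1, \ldots, k.
\end{equation}

Number the functions in the increasing order of their ranges. Take an integer $D$ greater than the length of $I$, and an integer $\mu$ such that $2^{-\mu} |u_j| \le 1/2$ for all $j$. Filling the gaps by linear pieces, we obtain a continuous nondecreasing sigmoidal function $u$ with
\begin{equation*}
  u(t + jD) = \tfrac12 + 2^{-\mu} u_j(t), \qquad t \in I, \quad j = 1, \ldots, k.
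\end{equation*}
For $l \ge 2$ choose rational numbers $r_1 < \ldots < r_l$ with $(i-1)/l < u(r_i) < i/l$. The step function $S(t) := \#\{ i : r_i \le t \}/l$ satisfies $|S - u| \le 1/l$. Let $2\delta$ be the least distance between two of the $r_i$. For each $t$, at most one $r_i$ is closer to $t$ than $\delta$. So whenever $\mathbf{r}_n = (r_1, \ldots, r_l)$, we have $|\Lambda_n - S| \le 1/l + e^{-n\delta}$, and \eqref{eq:window} gives
\begin{equation*}
  \bigl| 2^n \sigma(t + 4n^2) - (2^n - 2) - u(t) \bigr| \le \frac2l + e^{-n\delta} + 2^n e^{-3n}, \qquad |t| \le n.
\end{equation*}
Choose first $l$ and then such an $n$ so large that the right-hand side is less than $2^{-\mu} \eta$ and $[-n,n]$ contains all the intervals $I + jD$. Then \eqref{eq:univ} holds with $\nu = n + \mu$, $\theta_j = -jD - 4n^2$ and $\gamma = 2^{\mu}(2^n - 3/2)$.

3. \emph{Let $F$ be a superposition \eqref{eq:super} on $[a,b]^d$ in which $m \ge 3$, the $\mathbf{w}^j$ are coordinate vectors and the $\phi_j$ are nondecreasing. Let $s_1, \ldots, s_m$ be nonzero numbers such that}
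\begin{equation} \label{eq:balance}
  \sum_{p=1}^{m} s_p = 0, \qquad \sum_{p=1}^{m} s_p A_p \equiv 0.
\end{equation}
\emph{Then $F$ is a uniform limit of networks \eqref{eq:tlfn} with the same $\mathbf{w}^j$ and $c_{pj}$, with integer thresholds, and with $e_p = 2^{\nu} s_p$, $\nu \in \mathbb{Z}$.}

By the Weierstrass theorem we may assume that the $g_p$ are polynomials. Let $J$ be a compact interval containing the ranges of all the $A_p$. For large $M$ the functions
\begin{equation*}
  v_p(t) := \frac{g_p(t)}{s_p} + Mt + C_p
\end{equation*}
are nondecreasing on $J$. Since $m \ge 3$ and all $s_p \ne 0$, the hyperplane $\sum_p s_p C_p = 0$ differs from each of the hyperplanes $C_p = C_{p'}$. Hence it contains a point with distinct coordinates. Taking a large multiple of this point as $(C_1, \ldots, C_m)$, we make the ranges $v_p(J)$ pairwise disjoint. Extend each $v_p$ from $J$ to a continuous function that is constant on either side of $J$. By \eqref{eq:balance},
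\begin{equation*}
  F = \sum_{p=1}^{m} s_p\, v_p(A_p).
\end{equation*}

Add constants to the $\phi_j$ to make their ranges on $[a,b]$ disjoint, and apply Step 2. We obtain integers $\mu$, $\theta_j$ and real numbers $\gamma_p$ such that the functions $T_p(\mathbf{x}) := \sum_j c_{pj}\, \sigma(\mathbf{w}^j \cdot \mathbf{x} - \theta_j)$ satisfy
\begin{equation*}
  \bigl| A_p - (2^{\mu} T_p - \gamma_p) \bigr| \le \eta \sum_{j=1}^{k} |c_{pj}|, \qquad p = 1, \ldots, m.
\end{equation*}
The $v_p$ are uniformly continuous and do not depend on $\eta$. So if $\eta$ is small, $F$ is as close as we wish to $\sum_p s_p u_p(T_p)$, where $u_p(t) := v_p(2^{\mu} t - \gamma_p)$. The functions $u_p$ are nondecreasing and have disjoint ranges. Apply Step 2 to them on a compact interval containing the ranges of all the $T_p$. It shows that $\sum_p s_p u_p(T_p)$ is as close as we wish to a sum
\begin{equation*}
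  \sum_{p=1}^{m} s_p \bigl( 2^{\nu} \sigma(T_p - \zeta_p) - \gamma \bigr) = 2^{\nu} \sum_{p=1}^{m} s_p\, \sigma(T_p - \zeta_p)
\end{equation*}
with integers $\nu$ and $\zeta_p$. This proves the claim.

4. \emph{Let $I$ be a compact interval, $\mathcal{G}$ a finite subset of $C(I \times [a,b])$, and $\omega > 0$. Then there are continuous nondecreasing functions $\phi$ and $\psi$ on $[a,b]$ such that for every $G \in \mathcal{G}$ one can find $g, \tilde g, h \in C(\mathbb{R})$ with}
\begin{equation} \label{eq:three}
  \bigl| G(y,z) - g(y + \phi(z)) - \tilde g(y + \psi(z)) + h(y + \phi(z) + \psi(z)) \bigr| \le 3\omega
\end{equation}
\emph{for all $(y,z) \in I \times [a,b]$.}

The functions $\phi$ and $\psi$ will increase in turn. While one of them increases, the term containing it is cancelled by $h$, and the other term supplies the value of $G$.

Increasing affine changes of $y$ and $z$ preserve the form of \eqref{eq:three}. So we may assume that $y \in [0,1]$ and $z \in [0,n]$, where the even integer $n$ is so large that
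\begin{equation} \label{eq:modulus}
  |G(y,z) - G(y,z')| \le \omega \qquad \text{for } |z - z'| \le 1, \quad G \in \mathcal{G}.
\end{equation}
For $z = j + \tau$, where $j \in \{0, \ldots, n-1\}$ and $\tau \in [0,1]$, put
\begin{equation*}
  (\phi(z), \psi(z)) :=
  \begin{cases}
    (j + 2\tau,\; j), & j \text{ even}, \\
    (j + 1,\; j - 1 + 2\tau), & j \text{ odd}.
  \end{cases}
\end{equation*}
These functions are continuous and nondecreasing, and $\phi(z) + \psi(z) = 2z$.

Given $G \in \mathcal{G}$, let $h$ be any continuous function with
\begin{equation*}
  h(2j + y) = G(y,j), \qquad y \in [0,1], \quad j = 0, \ldots, n.
\end{equation*}
There are continuous functions $g$ and $\tilde g$ such that, for $0 \le j < n$ and $t \in [0,3]$,
\begin{align}
  |g(j + t) - h(2j + t)| &\le \omega \qquad \text{if $j$ is even}, \label{eq:even} \\
  |\tilde g(j - 1 + t) - h(2j + t)| &\le \omega \qquad \text{if $j$ is odd}. \label{eq:odd}
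\end{align}
Indeed, \eqref{eq:even} prescribes target values for $g$ on the intervals $[j, j+3]$ with $j$ even, and only consecutive intervals overlap. At a point $j + 2 + y$, $y \in [0,1]$, of an overlap, the two targets are $G(y, j+1)$ and $G(y, j+2)$. They differ by at most $\omega$. Put $g(j+2+y) := (1-y) G(y,j+1) + y G(y,j+2)$ there, and let $g$ equal its only target at the other points of $[0,n+1]$. The resulting function is continuous, and we extend it continuously to $\mathbb{R}$. The function $\tilde g$ is obtained in the same way from the intervals $[j-1, j+2]$ with $j$ odd.

Now let $z = j + \tau$ and $t := y + 2\tau \in [0,3]$. The last term in \eqref{eq:three} equals $h(2j + t)$. Suppose $j$ is even. Then $g(y + \phi(z)) = g(j+t)$ is within $\omega$ of this term by \eqref{eq:even}. Also, $\tilde g(y + \psi(z)) = \tilde g(j + y)$ is within $\omega$ of $G(y, j+1)$, by \eqref{eq:odd} with $(j+1, y)$ in place of $(j,t)$. Suppose $j$ is odd. Then $\tilde g(y + \psi(z)) = \tilde g(j - 1 + t)$ is within $\omega$ of $h(2j+t)$ by \eqref{eq:odd}. Also, $g(y + \phi(z)) = g(j + 1 + y)$ is within $\omega$ of $G(y,j)$, by \eqref{eq:even} with $(j-1, y+2)$ in place of $(j,t)$. In both cases \eqref{eq:three} follows from \eqref{eq:modulus}.

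5. Let $\mathcal{P}_d$ be the set of the $3^{d-1}$ sequences $p = ((\alpha_q, \beta_q))_{q=2}^{d}$ whose terms belong to $\{(1,0), (0,1), (1,1)\}$. \emph{For every finite set $\mathcal{F} \subset C([a,b]^d)$ and every $\varepsilon > 0$ there are continuous nondecreasing functions $\phi_q$, $\psi_q$, $q = 2, \ldots, d$, such that each $f \in \mathcal{F}$ is within $\varepsilon$ of a sum $\sum_{p \in \mathcal{P}_d} g_p(A_p)$, where $g_p \in C(\mathbb{R})$ and}
\begin{equation} \label{eq:A}
  A_p(\mathbf{x}) := x_1 + \sum_{q=2}^{d} \bigl( \alpha_q \phi_q(x_q) + \beta_q \psi_q(x_q) \bigr).
\end{equation}

We use induction, starting from the case $d = 1$, where there is one term and the claim is trivial. Write $\mathbf{x} = (\mathbf{x}', x_d)$. Piecewise linear interpolation in $x_d$ gives finitely many nodes $t_i$ and continuous functions $\chi_i \ge 0$ with $\sum_i \chi_i = 1$, such that each $f \in \mathcal{F}$ is within $\varepsilon/3$ of $\sum_i \chi_i(x_d) f(\mathbf{x}', t_i)$. Apply the induction hypothesis, with accuracy $\varepsilon/3$, to the finite set of all the functions $f(\cdot, t_i)$, and denote the outer functions by $g_{f,i,p}$. Then $f$ is within $2\varepsilon/3$ of
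\begin{equation*}
  \sum_{p \in \mathcal{P}_{d-1}} G_{f,p}\bigl( A_p(\mathbf{x}'), x_d \bigr), \qquad G_{f,p}(y,z) := \sum_i \chi_i(z)\, g_{f,i,p}(y).
\end{equation*}
Apply Step 4 to the set of all the $G_{f,p}$, with $\omega = 3^{-d} \varepsilon$ and an interval $I$ containing the ranges of all the $A_p$. Call the resulting inner functions $\phi_d$ and $\psi_d$. Each of the $3^{d-2}$ terms is replaced by three terms of the required form, and the additional error is at most $3^{d-2} \cdot 3\omega = \varepsilon/3$.

6. For $p \in \mathcal{P}_d$ put $s_p := \prod_{q=2}^{d} (-1)^{\alpha_q \beta_q}$. Since $1 + 1 - 1 = 1$ and $\phi_q + \psi_q - (\phi_q + \psi_q) = 0$, we have
\begin{equation*}
  \sum_{p \in \mathcal{P}_d} s_p = 1, \qquad \sum_{p \in \mathcal{P}_d} s_p A_p(\mathbf{x}) = x_1.
\end{equation*}
Approximate $f$ within $\varepsilon/2$ as in Step 5, and adjoin one more term, with $A_0(\mathbf{x}) := x_1$, $g_0 := 0$ and $s_0 := -1$. We obtain a superposition \eqref{eq:super} with $3^{d-1} + 1 \ge 4$ terms that satisfies \eqref{eq:balance}. Its $2d-1$ inner functions $x_1$, $\phi_2(x_2)$, $\psi_2(x_2)$, $\ldots$, $\phi_d(x_d)$, $\psi_d(x_d)$ are nondecreasing. By \eqref{eq:A}, its weights $c_{pj}$ are zeros and ones that depend only on $d$. An application of Step 3 completes the proof.
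\end{proof}

Next we show that the first layer cannot be narrowed, even if the weights $c_{pj}$ are free and every neuron has its own activation function. For $m = 1$ and coordinate weights, the non-density goes back to Arnold~\cite{A57} and Buck~\cite{B82}. We use the classical fact that iterated differences annihilate sums of ridge functions (cf.\ \cite{LP93}). The difficulty is that the first layer may distort the coordinates in an arbitrary way, chosen after the target function.

\begin{theorem} \label{thm:first}
Let $a<b$, and let $\mathbf{w}^1, \ldots, \mathbf{w}^k \in \mathbb{R}^d$ be fixed. Assume that either
\begin{enumerate}
  \item[(a)] all the $\mathbf{w}^j$ are coordinate vectors and $k \le 2d-2$, or
  \item[(b)] $k \le d$.
\end{enumerate}
Then for every $m$ the set of all superpositions \eqref{eq:super} with these $\mathbf{w}^j$ is nowhere dense in $C([a,b]^d)$. Consequently, there is a single $f \in C([a,b]^d)$ that is not a uniform limit of such networks \eqref{eq:tlfn} for any fixed $m$ and any continuous $\sigma$.
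\end{theorem}

\begin{proof}
Fix $m \ge 1$. In Steps 1--4 we construct a continuous function on a square whose distance is at least $2^{-m}$ from every function
\begin{equation} \label{eq:plane}
  R(\phi(x), \psi(y)), \qquad R(u,v) = \sum_{p=1}^{m} g_p(a_p u + b_p v),
\end{equation}
with continuous $\phi$, $\psi$, $g_p$ and real $a_p$, $b_p$.

1. Put $C := 2^m$, $L := 2C(2m+1)$ and $N := 4nL$, where the integer $n$ will be chosen in Step 3. Divide $[0,N]^2$ into the \emph{cells} $[4i-4, 4i] \times [4j-4, 4j]$, $1 \le i,j \le nL$, and group them into $n^2$ square \emph{blocks} of $L \times L$ cells. Call a continuous function $\phi$ on $[0,N]$ \emph{roughly increasing} if $\phi(x) < \phi(x')$ whenever $x' - x \ge 1$. Given roughly increasing $\phi$, $\psi$ and numbers $a_p$, $b_p$, we shall select one cell in each block.

Consider the open intervals
\begin{equation*}
  U_i := (\phi(4i-4), \phi(4i)), \qquad V_j := (\psi(4j-4), \psi(4j)).
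\end{equation*}
The intervals of each family are disjoint and follow one another in increasing order. Moreover,
\begin{equation} \label{eq:core}
  \phi([4i-3, 4i-1]) \subset U_i, \qquad \psi([4j-3, 4j-1]) \subset V_j.
\end{equation}
We call $\phi(4i-2)$ and $\psi(4j-2)$ the \emph{base points} of $U_i$ and $V_j$.

Fix a block. Let $H$ be the convex hull of its $L$ intervals $U_i$, and $H'$ that of its $L$ intervals $V_j$. Split these $U_i$ into $2m+1$ groups of $2C$ consecutive intervals, and take a shortest interval in each group. It has at least $C$ members of its group on one side. Keep $m+1$ of these shortest intervals for which this side is the same. All ties are broken by a fixed rule, so that blocks in the same column give the same choice. Changing the signs of $u$ and of all the $a_p$ while treating this block, if necessary, we may assume that the side is the right one. Let $\xi_0 < \ldots < \xi_m$ be the base points of the kept intervals, and $\alpha_0, \ldots, \alpha_m$ their lengths. The point $\xi_r + C\alpha_r$ lies in the convex hull of the group of $\xi_r$, and thus to the left of all later groups. Hence
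\begin{equation} \label{eq:roomu}
  \xi_r + C\alpha_r \in H, \qquad \xi_r - C\alpha_{r'} \in H \quad \text{for } r' < r.
\end{equation}
Treat the $V_j$ in the same way, but number the base points in decreasing order, $\eta_0 > \ldots > \eta_m$. If $\beta_r$ are the corresponding lengths, then
\begin{equation} \label{eq:roomv}
  \eta_r + C\beta_r \in H', \qquad \eta_r - C\beta_{r'} \in H' \quad \text{for } r' > r.
\end{equation}

Put $\lambda_p := |b_p / a_p|$ when $a_p b_p \ne 0$. Call $r \in \{0, \ldots, m\}$ \emph{admissible for $p$} if, after the above changes of sign, at least one of the following holds:
\begin{enumerate}
  \item[(i)] $a_p b_p \le 0$;
  \item[(ii)] $a_p b_p > 0$ and $\lambda_p \beta_{r'} \ge \alpha_r$ for some $r' > r$;
  \item[(iii)] $a_p b_p > 0$ and $\lambda_p \beta_r \le \alpha_{r'}$ for some $r' < r$.
\end{enumerate}
If $a_p b_p > 0$ and $r < r'$, a comparison of $\lambda_p \beta_{r'}$ with $\alpha_r$ shows that $r$ or $r'$ is admissible for $p$. So each $p$ excludes at most one of the $m+1$ indices. Let $r$ be the least index that is admissible for all $p$. We select the cell whose intervals $U$ and $V$ have the base points $\xi_r$ and $\eta_r$.

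2. \emph{The value of $R$ at $P := (\xi_r, \eta_r)$ is a sum, with signs $\pm$, of $2^m - 1$ values of $R$ at points of $(H \times H') \setminus (U \times V)$.}

Use the norm $\|(u,v)\| := \max\{ |u|/\alpha_r, |v|/\beta_r \}$. For each $p$ choose a nonzero solution of $a_p u + b_p v = 0$ as follows. In case (i) take one with nonnegative coordinates. In case (ii) take $(\lambda_p \beta_{r'}, -\beta_{r'})$, and in case (iii) take $(-\alpha_{r'}, \alpha_{r'}/\lambda_p)$; these two vectors have norm at least $1$. Divide the chosen vector by its norm and call the result $h_p$. A positive first coordinate of $h_p$ is at most $\alpha_r$, and a positive second coordinate is at most $\beta_r$. A negative coordinate has not grown in absolute value. So \eqref{eq:roomu} and \eqref{eq:roomv} give $P + C h_p \in H \times H'$. By convexity, all the points
\begin{equation*}
  P_S := P + \sum_{p \in S} 2^{p-1} h_p, \qquad S \subset \{1, \ldots, m\},
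\end{equation*}
lie in $H \times H'$. If $S \ne \emptyset$ and $p = \max S$, then $\|P_S - P\| \ge 2^{p-1} - (2^{p-1} - 1) = 1$, whence $P_S \notin U \times V$. The $p$-th term of $R$ takes the same value at $P_S$ and $P_{S \cup \{p\}}$. Therefore $\sum_S (-1)^{|S|} R(P_S) = 0$, which proves the claim.

3. The whole selection of $n^2$ cells made in Step 1 is determined by the following data:
\begin{itemize}
  \item for each of the $n$ columns and $n$ rows of blocks, the indices of the kept intervals and the side;
  \item the signs of the original products $a_p b_p$;
  \item the ordering, with ties, of the numbers $|U_i|$ and $\lambda_p |V_j|$, of which there are at most $K := (m+1)nL$.
\end{itemize}
Hence, as $\phi$, $\psi$, $a_p$ and $b_p$ vary, at most $2^{2n(L+1)} 3^m K^K = e^{O(n \log n)}$ different selections arise. Now \emph{mark} one cell in each block, uniformly at random and independently. A given selection contains no marked cell with probability $(1 - L^{-2})^{n^2}$. For large $n$ the sum of these probabilities is less than $1$. So we can fix $n$ and a marking such that every possible selection contains a marked cell.

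4. On $[0,N]^2$ define
\begin{equation*}
  f_m(x,y) := \sum \max\bigl\{ 0,\; 1 - |x - (4i-2)| - |y - (4j-2)| \bigr\},
\end{equation*}
where the sum is over the marked cells $(i,j)$. Extend $f_m$ continuously to $[-1,N]^2$ so that $f_m(t,-1) = f_m(-1,t) = t$ for $t \in [0,N]$.

Suppose that a function \eqref{eq:plane} differs from $f_m$ by less than $2^{-m}$ everywhere on $[-1,N]^2$. If $x, x' \in [0,N]$ and $\phi(x) = \phi(x')$, then the values on the line $y = -1$ give $|x - x'| < 2^{1-m} \le 1$. So $\phi(x') - \phi(x)$ has constant sign on the connected set $\{ (x,x') \in [0,N]^2 : x' - x \ge 1 \}$. The same holds for $\psi$. After changes of sign in \eqref{eq:plane}, both functions are roughly increasing.

By Step 3, in some block the selected cell is the marked one. For this block $R(P) > 1 - 2^{-m}$. By the intermediate value theorem, each point $Q \in H \times H'$ is the image under $(\phi, \psi)$ of a point $(x,y)$ of the block. If $Q \notin U \times V$, then $f_m(x,y) = 0$ by \eqref{eq:core}, and so $|R(Q)| < 2^{-m}$. Step 2 now gives $R(P) < (2^m - 1) 2^{-m} = 1 - 2^{-m}$, a contradiction.

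5. Under either assumption of the theorem, there is a two-dimensional subspace $E \subset \mathbb{R}^d$ that is orthogonal to $\mathbf{w}^j$ for all but at most two indices $j$. In case (b) this is clear. In case (a), let $k_1 \le \ldots \le k_d$ be the numbers of occurrences of the coordinate vectors among the $\mathbf{w}^j$. If $k_1 + k_2 \ge 3$, then $k_2 \ge 2$ and $k \ge 3 + 2(d-2) = 2d-1$. So $k_1 + k_2 \le 2$, and the two least used coordinate vectors span a suitable $E$.

If the remaining weights define two independent linear forms on $E$, take these forms as coordinates $x$, $y$. Otherwise choose coordinates in which all the remaining forms are multiples of $x$. On every plane parallel to $E$, each superposition \eqref{eq:super} then has the form \eqref{eq:plane}. In the second case this is because it is a continuous function of $x$ alone.

Let $f \in C([a,b]^d)$. Take a small square in the coordinates $x$, $y$ that lies in such a plane and inside the box. By the Tietze extension theorem, an arbitrarily small change of $f$ makes it equal, on a sufficiently small square, to a constant plus a nonzero multiple of a rescaled copy of $f_m$. The class \eqref{eq:plane} is invariant under affine changes of $x$, of $y$ and of the values. So by Step 4 the changed function is not in the closure of the set of superpositions. Thus this set is nowhere dense. The last assertion of the theorem follows from Baire's theorem.
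\end{proof}

We turn to the size of the second layer. The proof below uses pairs of antipodal points, a device applied to a related approximation problem by Wagstaff et al.~\cite{W22}.

\begin{theorem} \label{thm:second}
Let $F$ be a superposition \eqref{eq:super} in which the $\mathbf{w}^j$ are coordinate vectors, each occurring at most $r \ge 1$ times, and the weights $c_{pj}$ take at most $\kappa \ge 2$ different values. Put $n := \lfloor (d-1)/2 \rfloor$ and
\begin{equation*}
  f(\mathbf{x}) := \operatorname{Re} \left( e^{\mathrm{i} \pi x_d} \prod_{l=1}^{n} (x_{2l-1} + \mathrm{i} x_{2l}) \right).
\end{equation*}
If $|f - F| < 1$ on $[-1,1]^d$, then $m \ge (1 - \kappa^{-2r})^{-n}$.
\end{theorem}

\begin{proof}
Suppose that $m (1 - \kappa^{-2r})^n < 1$. By the \emph{$l$-th pattern} of an index $p$ we mean the list of those weights $c_{pj}$ for which $\mathbf{w}^j \in \{ \mathbf{e}^{2l-1}, \mathbf{e}^{2l} \}$. For each $l$ there are at most $\kappa^{2r}$ patterns. For $l = 1, \ldots, n$ in turn, consider the indices not yet removed, and remove the set $S_l$ of those having a most frequent $l$-th pattern. Each step removes at least the fraction $\kappa^{-2r}$ of the remaining indices. Hence $S_1 \cup \ldots \cup S_n = \{1, \ldots, m\}$.

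The terms of $F$ with $p \in S_l$ depend on $z = x_{2l-1} + \mathrm{i} x_{2l}$ only through one continuous real function $B_l(z)$; we put $B_l := 0$ if $S_l$ is empty. The odd function $B_l(z) - B_l(-z)$ vanishes at some point $z_l$ of the unit circle. Choose $x_d \in [-1,1]$ with $e^{\mathrm{i} \pi x_d} z_1 \cdots z_n = 1$, and put $x_{d-1} := 0$ if $d$ is even. For $\tau \in \{-1,1\}^n$ let $\mathbf{x}^{\tau}$ be the point with these last coordinates and with $x_{2l-1} + \mathrm{i} x_{2l} = \tau_l z_l$ for all $l$. The functional
\begin{equation*}
  G \mapsto 2^{-n} \sum_{\tau} \tau_1 \cdots \tau_n\, G(\mathbf{x}^{\tau})
\end{equation*}
has norm $1$ and takes the value $1$ on $f$. It vanishes on $F$, because a term with $p \in S_l$ does not depend on $\tau_l$. This contradicts $|f - F| < 1$.
\end{proof}

Finally, we return to the network \eqref{eq:GI}.

\begin{theorem} \label{thm:GI}
Let $\sigma$ be the function \eqref{eq:sigma}. For every box $[a,b]^d$, the sums \eqref{eq:GI} with all $c_{pq} = 1$, with integer thresholds, and with
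\begin{equation*}
  e_1 = \ldots = e_{2d+1} = 2^{\nu}, \qquad e_{2d+2} = -(2d+1) 2^{\nu}, \qquad \nu \in \mathbb{Z},
\end{equation*}
are dense in $C([a,b]^d)$.
\end{theorem}

\begin{proof}
By Kolmogorov's theorem \cite{K57, L62}, there are continuous nondecreasing functions $\phi_{pq}$ on $[a,b]$ such that every $f \in C([a,b]^d)$ can be written as
\begin{equation*}
  f = \sum_{p=1}^{2d+1} g_p(A_p), \qquad A_p(\mathbf{x}) = \sum_{q=1}^{d} \phi_{pq}(x_q),
\end{equation*}
with continuous $g_p$. Adjoin a term with $g_{2d+2} := 0$ and $\phi_{2d+2,q} := \frac{1}{2d+1} \sum_{p=1}^{2d+1} \phi_{pq}$. Then \eqref{eq:balance} holds with $s_1 = \ldots = s_{2d+1} = 1$ and $s_{2d+2} = -(2d+1)$. It remains to apply Step 3 of the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The function \eqref{eq:sigma} depends neither on $d$ nor on the box. By the Tietze extension theorem, Theorems~\ref{thm:main} and~\ref{thm:GI} therefore hold on every compact subset of $\mathbb{R}^d$, with the same activation function and the same weights.
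\end{remark}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:first} show that, for coordinate weights and continuous activation functions, the least first-layer width of a universal TLFN of fixed size is exactly $2d-1$. Without continuity, $d$ neurons with weights along the coordinate axes suffice \cite{CWW26}. Theorem~\ref{thm:first} also shows that the thresholds $\theta_{pq}$ in \eqref{eq:GI} cannot be made independent of $p$, even if $2d+2$ is replaced by any larger number.
\end{remark}

\begin{remark}
The network of Theorem~\ref{thm:main} has $r = \kappa = 2$, and by Theorem~\ref{thm:second} every universal network of this kind has $m \ge (16/15)^{\lfloor (d-1)/2 \rfloor}$. More generally, if there are at most $\rho d$ first-layer neurons with coordinate weights, then at least half of the coordinate vectors occur at most $2\rho$ times. Fixing the other variables, we see that $m$ grows exponentially with $d$ whenever $\rho$ and $\kappa$ are bounded.
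\end{remark}

\begin{remark}
Theorem~\ref{thm:main} minimizes the first layer, not the total number of hidden neurons. For $d = 2, 3, 4$ that total is $7$, $15$, $35$, against $16$, $29$, $46$ in \cite{GI18}, but for $d \ge 5$ it is larger than in \cite{GI18}. We leave two questions open. For fixed weights in arbitrary directions, our results place the least first-layer width between $d+1$ and $2d-1$, which determines it only for $d = 2$. We also do not know whether unrestricted weights $c_{pj}$ allow a first layer of linear size to be combined with a second layer of polynomial size.
\end{remark}

\end{document}
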